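# Coordinate shadows of low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projections of positive semi-definite matrices and of rectangular matrices, of rank at most $r$, onto a set of observed entries. Such a projection is closed exactly when the associated least-squares completion problem has a minimizer for all data. We prove, for every rank and over both $\mathbb R$ and $\mathbb C$, that a connected pattern can have a closed projection in only three ways. Either the whole diagonal is observed, or the pattern is a fully observed rectangle, or the pattern is uninformative: generic observations satisfy no polynomial equation and leave infinitely many values for each missing entry. In particular, rectangular matrix completion is ill-posed on every pattern that determines even one missing entry. For complex rectangular matrices, the projection is closed if, and only if, each component of the pattern is fully observed or imposes no condition at all. Recognizing the last case is coNP-hard.

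## 1. Introduction

Let $G=(V,E)$ be a graph, possibly with loops, whose edges mark the observed entries of a matrix, and let $\mathcal P$ be the projection onto those entries. Drusvyatskiy, Pataki and Wolkowicz [5] call the images under $\mathcal P$ of the positive semi-definite (PSD) and Euclidean distance cones *coordinate shadows*. They prove that the second shadow is always closed, and that the first is closed unless some edge joins a vertex with a loop to a vertex without one.

In most applications, these convex cones stand in for sets of low-rank matrices. The problem one would like to solve is

$$\text{minimize}\quad \|\mathcal P(X)-a\|\qquad\text{subject to}\quad X\succeq 0,\quad \operatorname{rank}X\le r. \tag{1.1}$$

When $G$ is bipartite, the observed entries lie in an off-diagonal block of $X$, and this block can be any matrix of rank at most $r$. Thus (1.1) includes the usual low-rank completion problem for rectangular matrices. A minimizer exists for every $a$ exactly when the *low-rank shadow*

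$$\Sigma_r(G):=\{\mathcal P(X): X\succeq0,\ \operatorname{rank}X\le r\}$$

is closed. This leads to the question of the present paper:

> For which graphs $G$ and ranks $r$ is the shadow $\Sigma_r(G)$ closed?

For distance matrices of bounded embedding dimension there is nothing to add, since the compactness argument of [5] applies unchanged.

The question was taken up by Davidson and Wolkowicz [3], whose work is the closest to ours. They treat graphs with all loops, the rank one case, and conditions involving bipartite graphs, independent sets and cliques. For a fully observed rectangle, minimizers are given by the Eckart–Young theorem [6]. It is well known from small examples that they can fail to exist when entries are missing; see Gillis and Glineur [8]. Similar failures have been studied for tensors [4] and for sparse factorizations [11]. Small examples cannot settle the question, however. When $r\ge2$, every partial matrix on a forest is completable, so a pattern of large girth contains no small obstruction, no matter how many entries are observed.

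We answer the question for all patterns that carry algebraic information, in the sense of [10, 12]. Call $G$ *informative* if the observed entries of a rank $r$ matrix satisfy a polynomial equation, or if they generically determine at least one missing entry up to finitely many choices. Every pattern from which a generic low-rank matrix can be recovered is informative. Our main result (Theorem 3.1) says that *a connected informative graph has a closed shadow if, and only if, it has all loops or is complete bipartite*. Consequently, the existence statement in the Eckart–Young theorem fails for every rectangular pattern that determines a missing entry (Corollary 3.2).

We then turn to the remaining patterns. For complex rectangular matrices the classification can be completed: an uninformative pattern has a closed shadow only when all data are completable (Theorem 4.1). Over the reals we prove this only under additional assumptions (Proposition 4.2). Over either field, deciding whether a shadow is closed is coNP-hard (Theorem 4.3), in contrast with the convex setting.

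The proof of the main result uses closedness as a source of completions. Write $X$ as a Gram matrix, stretch the vectors on one side of a complete bipartite subgraph, and shrink those on the other side. Under suitable orthogonality conditions the observed entries converge. A completion of the limit then satisfies orthogonality conditions that the original vectors did not, which lets us repeat the operation with the sides exchanged. Either the subgraph grows into $K_{r+1,r+1}$, or we arrive at a completion certifying that $G$ is uninformative.

Section 2 fixes notation and records two lemmas on regular points. Section 3 proves the main theorem, and Section 4 deals with uninformative patterns.

## 2. Preliminaries

### 2.1. Basic elements of semi-algebraic geometry

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Unless stated otherwise, complex spaces are regarded as real vector spaces. We call a subset of a vector space *large* if it has nonempty interior. In the zero space, this just means nonempty.

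Polynomial images of semi-algebraic sets are semi-algebraic. A semi-algebraic set is large if, and only if, no nonzero polynomial vanishes on it. In particular, it is large whenever its closure is; see [2, Chapter 2]. By Chevalley's theorem, the image of a complex polynomial map $\mathbb C^k\to\mathbb C^l$ is dense whenever it is large.

A point is *regular* for a smooth map if the derivative there is surjective. The regular points form an open set, and every neighborhood of a regular point is mapped onto a neighborhood of its image. By Sard's theorem, a smooth map from a manifold to a vector space has a regular point whenever its image is large.

### 2.2. Low-rank completions

Fix an integer $r\ge1$, and equip $\mathbb F^r$ with its standard inner product and basis $e_1,\dots,e_r$. For disjoint sets $U,U'\subset V$, let $E(U)$ be the set of edges inside $U$, and let $E(U,U')$ be the set of edges between $U$ and $U'$. The two sets are *completely joined* if all possible edges between them are present. We write $N(x)$ for the set of neighbors of $x$ and put $N[x]:=N(x)\cup\{x\}$. We abbreviate $U\cup\{x\}$ to $U+x$, and $U\setminus\{x\}$ to $U-x$.

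A *partial matrix on $U$* assigns a number $a_{xy}=\overline{a_{yx}}\in\mathbb F$ to each edge $xy\in E(U)$. A *configuration on $U$* is a family $p=(p_x)_{x\in U}$ of vectors in $\mathbb F^r$, and $p_J$ denotes the subfamily indexed by $J\subset U$. The configuration *realizes* the partial matrix

$$\mu_U(p):=\big(\langle p_x,p_y\rangle\big)_{xy\in E(U)}.$$

We call $p$ *regular* if it is a regular point of $\mu_U$. Let $\Sigma(U)$ be the image of $\mu_U$, and write $\mu:=\mu_V$. Then $\Sigma(V)=\Sigma_r(G)$, where PSD matrices are understood to be Hermitian when $\mathbb F=\mathbb C$.

Two observations will be used repeatedly. First, $\Sigma_r(G)$ is the product of the shadows of the connected components of $G$. Second, a partial matrix on $U$ is realizable exactly when its extension by zeros to $V$ is realizable. Hence

$$\Sigma_r(G)\ \text{is closed}\quad\Longrightarrow\quad\Sigma(U)\ \text{is closed for every }U\subset V. \tag{2.1}$$

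**Definition 2.1 (Informative graphs).** The graph $G$ is *free* if $\Sigma_r(G)$ is large. A position $xy\notin E$, with $x=y$ allowed, is *undetermined* if for almost every configuration $p$ the set

$$\{\langle q_x,q_y\rangle:\ \mu(q)=\mu(p)\}$$

is infinite. Otherwise the position is *determined*. We call $G$ *uninformative* if it is free and all positions outside $E$ are undetermined, and *informative* otherwise.

The following Jacobian test is standard; compare [10, 12].

**Lemma 2.2 (Undetermined entries).** *Suppose that a smooth curve of configurations passes through a regular configuration $p$. Suppose also that $\mu$ is constant along the curve, while the entry in position $xy$ has nonzero derivative at $p$. Then $G$ is free and $xy$ is undetermined.*

*Proof.* Let $f$ be the real or the imaginary part of the entry, chosen to have nonzero derivative along the curve. Then $p$ is a regular point of the polynomial map $(\mu,f)$. Some maximal minor of its Jacobian is therefore a nonzero polynomial, so almost every configuration is regular for $(\mu,f)$. Near such a configuration, $f$ takes an interval of values while $\mu$ stays fixed. $\square$

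The next lemma produces regular configurations with prescribed entries.

**Lemma 2.3 (Finding regular configurations).** *Suppose that $G$ has no loops, and let $Q\subset U\subset V$. Prescribe a value on each edge of $E(U)$ that meets $Q$. Let $M$ be the set of configurations $p$ on $U$ that realize these values and for which $p_{N(x)\cap Q}$ is linearly independent for every $x\in U$. If the set*

$$\{\mu_{U\setminus Q}(p_{U\setminus Q}):p\in M\}$$

*is large, then $M$ contains a regular configuration.*

*Proof.* Write $\mu_U=(\nu,\nu')$, where $\nu$ records the edges meeting $Q$ and $\nu'$ records the others. Order $U$ so that $Q$ comes first, and assign each edge meeting $Q$ to its later end. The entries assigned to $x$ are the inner products of $p_x$ with a linearly independent family of earlier vectors. At each point of $M$, the derivative of $\nu$ is therefore block triangular with surjective diagonal blocks, and so it is surjective.

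It follows that $M$ is a manifold with tangent space $\ker d\nu(p)$ at $p$. By Sard's theorem, the restriction of $\nu'$ to $M$ has a regular point. This point is regular for $(\nu,\nu')$. $\square$

## 3. Closedness of the projected low-rank cones

The basic example is the rectangular partial matrix

$$\begin{bmatrix}0&1\\1&?\end{bmatrix}.$$

Every completion has rank two, yet replacing the zero by any $\epsilon\neq0$ allows a completion of rank one. Our main theorem shows that a failure of this kind occurs for every connected informative pattern, apart from two evident exceptions.

**Theorem 3.1 (Closedness of low-rank shadows).** *Let $G$ be connected, let $r\ge1$, and let $\mathbb F$ be $\mathbb R$ or $\mathbb C$.*

1. *If $G$ has a loop, then $\Sigma_r(G)$ is closed if, and only if, every vertex has a loop.*
2. *If $G$ has no loops and is informative, then $\Sigma_r(G)$ is closed if, and only if, $G$ is complete bipartite.*

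The first claim and the sufficiency in the second are elementary and not new; compare [3, 5]. The content of the theorem is the necessity in the second claim.

Before the proof, we record the consequence for rectangular matrices. We identify a pattern $\Omega\subset\{1,\dots,m\}\times\{1,\dots,n\}$ with its bipartite graph on the rows and columns.

**Corollary 3.2 (Ill-posedness of matrix completion).** *Let $1\le r\le\min\{m,n\}$, and suppose that one of the following holds.*

1. *Some unobserved entry of the $m\times n$ matrix is determined.*
2. *The pattern $\Omega$ is connected and $r(m+n-r)\le|\Omega|<mn$.*

*Then there is $a\in\mathbb F^\Omega$ for which*

$$\inf\Big\{\sum_{ij\in\Omega}|X_{ij}-a_{ij}|^2:\ X\in\mathbb F^{m\times n},\ \operatorname{rank}X\le r\Big\}$$

*equals zero and is not attained. In particular, every minimizing sequence is unbounded.*

*Proof.* We must show that the shadow is not closed.

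In the first case, the row and the column of the determined entry lie in the same component. Otherwise we could multiply the row vectors of one component by $\zeta>0$ and its column vectors by $\zeta^{-1}$, which would rescale the entry without changing the data. This component is informative and is not complete bipartite, so Theorem 3.1 applies.

In the second case, recall that the matrices of rank at most $r$ form a variety of dimension $r(m+n-r)$ over $\mathbb F$. If $\Omega$ is free, then $|\Omega|$ must equal this dimension, and a generic fiber of the projection is finite. So $\Omega$ is informative whether or not it is free, and Theorem 3.1 applies again. $\square$

### 3.1. Completions supplied by closedness

*In this subsection and the next, $G$ has no loops and $\Sigma_r(G)$ is closed.* We do not assume that $G$ is connected.

Given disjoint vertex sets $I,J,T$, we write $a(B,C_I,C_J,D)$ for the partial matrix on $I\cup J\cup T$ with block form

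$$\begin{bmatrix}0&B&C_I\\B^*&0&C_J\\C_I^*&C_J^*&D\end{bmatrix}.$$

Thus it vanishes on $E(I)\cup E(J)$, and it equals $B$ on $E(I,J)$, $C_I$ on $E(I,T)$, $C_J$ on $E(J,T)$, and $D$ on $E(T)$.

We will be concerned with configurations satisfying

$$\langle p_j,p_x\rangle=0\qquad\text{for all }jx\in E(J)\cup E(J,T). \tag{3.1}$$

Define

$$\Sigma(T\mid J):=\{\mu_T(p_T):\ p\text{ is a configuration on }T\cup J\text{ satisfying (3.1), with }p_J\text{ linearly independent}\}.$$

This is a semi-algebraic subset of $\Sigma(T)$, and it is empty when $|J|>r$. If $x\notin T$ has no neighbor in $T$, then $\Sigma(T\mid\{x\})=\Sigma(T)$.

The following lemma is a block version of the limit in the basic example.

**Lemma 3.3 (Rescaling).** *Let $I,J,T$ be disjoint vertex sets.*

1. *Let $p$ be a configuration on $I\cup J\cup T$ that satisfies (3.1) and realizes $B$ on $E(I,J)$ and $D$ on $E(T)$. If $p_{N(x)\cap J}$ is linearly independent for every $x\in T$, then $a(B,0,C,D)$ is realizable for all $C$.*
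2. *If $D\in\Sigma(T\mid J)$, then $a(B,0,C,D)$ is realizable for all $B$ and $C$.*

*Proof.* For each $x\in T$, choose a vector $z_x$ with $\langle p_j,z_x\rangle=C_{jx}$ for all $j\in N(x)\cap J$. For $\epsilon>0$, set

$$p^\epsilon_i:=\epsilon p_i\quad(i\in I),\qquad p^\epsilon_j:=\epsilon^{-1}p_j\quad(j\in J),\qquad p^\epsilon_x:=p_x+\epsilon z_x\quad(x\in T).$$

This configuration realizes $B$ on $E(I,J)$. By (3.1), it realizes zero on $E(J)$ and $C$ on $E(J,T)$. As $\epsilon\to0$, the entries on $E(I)\cup E(I,T)$ tend to zero, and those on $E(T)$ tend to $D$. The first claim now follows from (2.1).

For the second claim, take a configuration on $T\cup J$ witnessing $D\in\Sigma(T\mid J)$. Since $p_J$ is linearly independent, we can choose $p_I$ to realize $B$. Now apply the first claim. $\square$

We first dispose of graphs containing $K_{r+1,r+1}$. Here and below, subgraphs need not be induced.

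**Lemma 3.4 (Large complete bipartite subgraphs).** *If $G$ is connected and contains $K_{r+1,r+1}$, then $G$ is complete bipartite.*

*Proof.* Consider any completely joined sets $I$ and $J$ with $|I|=r+1$ and $|J|=r$. We make two observations.

First, $E(I)$ is empty. Suppose that $ii'$ is an edge inside $I$, and let $B$ be an $I\times J$ matrix of rank $r$ whose rows $i$ and $i'$ are equal and nonzero. An orthonormal basis shows that $\Sigma(\emptyset\mid J)$ is nonempty. Lemma 3.3 with $T=\emptyset$ thus gives a configuration $p$ that realizes $B$ and satisfies $\langle p_i,p_{i'}\rangle=0$. But $p_J$ must be a basis, so $p_i=p_{i'}\ne0$, a contradiction.

Second, a vertex $y\notin I\cup J$ with a neighbor $i\in I$ is adjacent to all of $I$. Suppose not, and write $I-i=\{i_1,\dots,i_r\}$ with $i_r\notin N(y)$. Write $J=\{j_1,\dots,j_r\}$, and consider the configuration

$$p_{i_s}=\epsilon^{-2}e_s,\qquad p_{j_s}=\epsilon^2e_s,\qquad p_i=\epsilon e_r,\qquad p_y=\epsilon^{-1}e_r.$$

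As $\epsilon\to0$, its observed entries converge. The limit equals one on $iy$ and on the edges $i_sj_s$, and it is zero on all other edges. In any realization $q$ of the limit, $q_J$ is a basis orthogonal to $q_i$. Hence $q_i=0$, contradicting $\langle q_i,q_y\rangle=1$. The limit is therefore not realizable, contrary to (2.1).

Now let $A,A'$ be an inclusion-maximal pair of completely joined sets, each of size at least $r+1$. By the first observation, neither set contains an edge. By the second, a vertex outside $A\cup A'$ with a neighbor in one set could be added to the other. Maximality and connectedness give $V=A\cup A'$. $\square$

### 3.2. The extension lemma

The next lemma is the main step. It lets us add to $T$ a common neighbor of $J$, however many neighbors this vertex has in $T$, provided that $|J|$ further common neighbors remain outside $T$.

**Lemma 3.5 (Extension).** *Suppose that $G$ does not contain $K_{r+1,r+1}$. Let $I,J,T$ be disjoint sets such that $I$ and $J$ are completely joined, $|J|=k\ge1$ and $|I|=k+1$. If $\Sigma(T\mid J)$ is large, then so is $\Sigma(T+t\mid J)$ for every $t\in I$.*

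*Proof.* We argue by downward induction on $k$. For $k>r$ the set $\Sigma(T\mid J)$ is empty, and there is nothing to prove. Let $k\le r$, and assume that the lemma holds for $k+1$.

Take any $D\in\Sigma(T\mid J)$ and any $I\times J$ matrix $B$ whose $k\times k$ minors are all nonzero. By Lemma 3.3, some configuration $q$ realizes $a(B,0,0,D)$. The choice of $B$ ensures that

$$\text{every proper subfamily of }q_I\text{ is linearly independent}. \tag{3.2}$$

Let $W$ be the set of vertices in $T$ that are adjacent to all of $I$.

*Case 1: $W$ is empty.* By (3.2), the family $q_{N(x)\cap I}$ is linearly independent for each $x\in T$. We may therefore apply the first claim of Lemma 3.3 to $q$, with the roles of $I$ and $J$ exchanged. It shows that $a(B,C,0,D)$ is realizable for all $C$. The admissible matrices $B$ are dense, so by (2.1) this holds for every $I\times J$ matrix $B$.

Choose $B$ so that row $t$ is zero and the other rows form an identity matrix. In any realization $p$ of $a(B,C,0,D)$, the family $p_J$ is then linearly independent, and (3.1) holds with $T+t$ in place of $T$. Since $C$ is arbitrary, every extension of $D$ to $T+t$ lies in $\Sigma(T+t\mid J)$. This set is therefore large.

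*Case 2: $W$ is nonempty.* Fix $s\in W$. The sets $I$ and $J+s$ span a copy of $K_{k+1,k+1}$, and so $k<r$. We proceed in three steps.

*Step 1: $\Sigma(T\setminus W\mid I)$ is large.* We claim that the restriction of $D$ to $T\setminus W$ lies in the closure of this set. This is clear if $q_I$ is linearly independent.

Otherwise, $q_I$ spans a subspace of dimension $k<r$, with basis $q_{I-t}$. Choose a nonzero vector $w$ orthogonal to this subspace, and replace $q_t$ by $q_t+\epsilon w$. For $\epsilon\ne0$ the new family on $I$ is linearly independent, and it still realizes zero on $E(I)$. For each $x\in T\setminus W$, replace $q_x$ by its projection onto the orthogonal complement of the new vectors indexed by $N(x)\cap I$. The resulting configuration witnesses a point of $\Sigma(T\setminus W\mid I)$.

Each set $N(x)\cap I$ here is a proper subset of $I$. By (3.2), the projections depend continuously on $\epsilon$ at $\epsilon=0$, where they fix $q_x$. Letting $\epsilon\to0$ proves the claim. As $D$ ranges over $\Sigma(T\mid J)$, its restrictions form a large set. Hence the semi-algebraic set $\Sigma(T\setminus W\mid I)$ has a large closure, and so it is large.

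*Step 2: $\Sigma(T-s\mid I)$ is large.* Starting from $T\setminus W$, add the vertices $y\in W-s$ one at a time. Each addition is an instance of the induction hypothesis. Indeed, the set $I$ has size $k+1$, it is completely joined to the set $J\cup\{s,y\}$ of size $k+2$, and both are disjoint from the set built so far.

*Step 3: $\Sigma(T+t\mid J)$ is large.* Apply the second claim of Lemma 3.3 with $(J+s,\,I,\,T-s)$ in place of $(I,J,T)$. Between $J+s$ and $I$, prescribe a permutation matrix that matches $s$ with $t$. In every realization $p$ obtained in this way, $p_{J+s}$ is linearly independent.

Restrict these realizations to $U:=T\cup J\cup\{t\}$, and put $Q:=J+s$. Their entries on the edges meeting $Q$ are fixed: one on $st$, and zero on all others. Their entries on $E(T-s)$ can be any point of the large set $\Sigma(T-s\mid I)$, and their entries between $t$ and $T-s$ can be prescribed freely. Lemma 2.3 thus yields a regular configuration $\bar p$ on $U$ that realizes zero on every edge meeting $J$. Moreover $\bar p_Q$ is linearly independent, because $N(t)\cap Q=Q$.

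By regularity, every partial matrix on $U$ close to $\mu_U(\bar p)$ has a realization close to $\bar p$, and hence one that is linearly independent on $J$. We may keep the entries on the edges meeting $J$ equal to zero, while varying those on $E(T+t)$ freely. This shows that $\Sigma(T+t\mid J)$ is large. $\square$

We can now treat all graphs not covered by Lemma 3.4.

**Proposition 3.6 (Closed shadows and uninformative graphs).** *If $G$ does not contain $K_{r+1,r+1}$, then $G$ is uninformative.*

*Proof.* We use induction on $|V|$, the empty graph being trivial. By (2.1) and the induction hypothesis, $\Sigma(U)$ is large for every proper subset $U$ of $V$.

Fix a position $ix\notin E$, with $x=i$ allowed. We will show that $G$ is free and that $ix$ is undetermined. If both $i$ and $x$ are isolated, this follows at once from the largeness of $\Sigma(V-i)$. Otherwise, after exchanging $i$ and $x$ if necessary, we can choose $j\in N(i)$ so that

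$$j\notin N(x)\qquad\text{or}\qquad N(i)=N(x). \tag{3.3}$$

Let $Q$ be a maximal clique containing $i$ and $j$, and put $R:=Q-i$ and $T:=V\setminus Q$.

The set $\Sigma(V\setminus N[i]\mid\{i\})$ equals $\Sigma(V\setminus N[i])$, so it is large. Add the vertices $t\in N(i)\setminus R$ one at a time, using Lemma 3.5 with $J=\{i\}$ and $I=\{j,t\}$. We conclude that $\Sigma(T\mid\{i\})$ is large.

Now apply Lemma 3.3 with $I=R$ and $J=\{i\}$. For each $D\in\Sigma(T\mid\{i\})$, it gives a configuration $p$ on $V$ that realizes $D$ on $T$ and satisfies

$$\langle p_i,p_y\rangle=1\quad(y\in R),\qquad\langle p_u,p_v\rangle=0\quad\big(uv\in E(R)\cup E(Q,T)\big). \tag{3.4}$$

Under (3.4), every proper subfamily of $p_Q$ is linearly independent. Indeed, the vectors $p_R$ are nonzero and pairwise orthogonal. Moreover, for $y\in R$, the vector $p_y$ is orthogonal to $p_{R-y}$ but not to $p_i$, so $p_i$ is not in the span of $p_{R-y}$.

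Since $Q$ is a maximal clique and there are no loops, no vertex is adjacent to all of $Q$. Lemma 2.3 therefore provides a *regular* configuration $p$ satisfying (3.4).

For real $\zeta>0$, define

$$p_i(\zeta):=\zeta p_i,\qquad p_y(\zeta):=\zeta^{-1}p_y\quad(y\in R),\qquad p_v(\zeta):=p_v\quad(v\in T).$$

By (3.4), the map $\mu$ is constant along this curve. We finish by applying Lemma 2.2 at $\zeta=1$, in the three cases allowed by (3.3).

- *Suppose that $x=i$.* The entry equals $\zeta^2\|p_i\|^2$, and its derivative is nonzero.

- *Suppose that $j\notin N(x)$.* Then $x\in T$, and the set $(N(x)\cap Q)+i$ is contained in $Q-j$. Hence some vector $z$ is orthogonal to $p_{N(x)\cap Q}$ but not to $p_i$. Adding a small multiple of $z$ to $p_x$ preserves both regularity and (3.4), so we may assume that $\langle p_i,p_x\rangle\ne0$. The entry $\zeta\langle p_i,p_x\rangle$ then has nonzero derivative.

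- *Suppose that $x\ne i$ and $N(x)=N(i)$.* Replace $p_x(\zeta)$ by $p_x+\epsilon p_i(\zeta)$. Every neighbor of $x$ is a neighbor of $i$, so $\mu$ is constant along the new curve as well. For small real $\epsilon$, the new curve is still at a regular configuration when $\zeta=1$. The derivative of the entry there is $\langle p_i,p_x\rangle+2\epsilon\|p_i\|^2$, which vanishes for at most one $\epsilon$. $\square$

### 3.3. Proof of the main theorem

*Proof of Theorem 3.1.* If every vertex has a loop, then bounded observations force bounded configurations, and the shadow is closed by compactness.

If only some vertices have loops, then there is an edge $ij$ with a loop at $i$ but not at $j$. Set $p_i=\epsilon e_1$, $p_j=\epsilon^{-1}e_1$, and all other vectors equal to zero. The observations converge to a partial matrix with $a_{ii}=0$ and $a_{ij}=1$, which has no PSD completion. This proves the first claim.

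Suppose now that $G$ has no loops. If $G$ is complete bipartite, then its shadow is the set of rectangular matrices of rank at most $r$, which is closed. Conversely, suppose that $G$ is informative and that its shadow is closed. Then $G$ contains $K_{r+1,r+1}$ by Proposition 3.6, and it is complete bipartite by Lemma 3.4. $\square$

## 4. Uninformative patterns

Call $G$ *vacuous* if every partial matrix on $G$ lies in $\Sigma_r(G)$. Vacuous graphs have closed shadows. For complex rectangular matrices, they account for all the remaining cases.

**Theorem 4.1 (Classification over the complex numbers).** *The projection of $\{X\in\mathbb C^{m\times n}:\operatorname{rank}X\le r\}$ onto a pattern $\Omega$ is closed if, and only if, every connected component of $\Omega$ is complete bipartite or vacuous.*

*Proof.* Sufficiency is clear. For necessity, consider a component that is not complete bipartite. Its shadow is closed, and so it is large by Theorem 3.1. This shadow is the image of the complex polynomial map $(Y,Z)\mapsto\mathcal P(YZ^T)$, where $Y$ and $Z$ have $r$ columns. It is therefore dense, and being closed, it is the whole space. $\square$

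Over the reals a large shadow need not be dense, since a pattern may have several typical completion ranks [1]. The proof above does apply to real patterns with a single typical rank. The following result covers a different class of graphs, and restricts any possible exception.

**Proposition 4.2 (Closed shadows and vacuous graphs).** *Let $G$ be a connected graph without loops whose shadow is closed, over either field.*

1. *For every vertex $x$, the graph induced on $V\setminus N[x]$ is vacuous.*
2. *If some vertex lies on no cycle of length three or four, then $G$ is vacuous.*

*Proof.* Suppose that a partial matrix $a$ on $V\setminus N[x]$ is not realizable. Choose a minimal set $U\subset V\setminus N[x]$ on which its restriction is not realizable. Let $x=x_0,x_1,\dots,x_l=u$ be a shortest path from $x$ to $U$. Put $T:=U-u$, and let $D$ be the restriction of $a$ to $T$. By minimality,

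$$D\in\Sigma(T)=\Sigma(T\mid\{x_0\}).$$

If $D\in\Sigma(T\mid\{x_s\})$ with $s<l$, apply Lemma 3.3 with $J=\{x_s\}$, $I=\{x_{s+1}\}$, $B=1$ and $C=0$. The resulting realization shows that $D\in\Sigma(T\mid\{x_{s+1}\})$. Hence $D\in\Sigma(T\mid\{u\})$. One more application, with $J=\{u\}$ and $I=\emptyset$, shows that every extension of $D$ to $U$ is realizable. This contradiction proves the first claim.

Now let $x$ lie on no cycle of length three or four, and put $I:=N(x)$, $J:=\{x\}$ and $T:=V\setminus N[x]$. Then $E(I)$ is empty, so every partial matrix on $G$ has the form $a(B,C,0,D)$. By the first claim and Lemma 3.3, some configuration $q$ realizes $a(B,0,0,D)$.

If $B$ has no zero entry, then the vectors $q_I$ are nonzero. Each vertex of $T$ has at most one neighbor in $I$. The first claim of Lemma 3.3, with $I$ and $J$ exchanged, therefore shows that $a(B,C,0,D)$ is realizable. Closedness extends this to all $B$. $\square$

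Finally, we show that the uninformative case admits no efficient combinatorial test unless $\mathrm P=\mathrm{NP}$. Call a square pattern *triangular* if its rows and columns can be reordered, independently, so that all entries on and above the diagonal are observed. The linear algebra in the next proof goes back to Hartfiel and Loewy [9]; we include the short argument.

**Theorem 4.3 (Corank one and hardness).** *Let $\Omega$ be an $n\times n$ pattern with at least one missing entry, and let $r=n-1\ge1$. Over either field, the following are equivalent.*

1. *The shadow of $\Omega$ is closed.*
2. *The pattern $\Omega$ is vacuous.*
3. *The pattern $\Omega$ is not triangular.*

*Consequently, deciding from $G$ and $r$ whether $\Sigma_r(G)$ is closed is coNP-hard, even for connected bipartite graphs.*

*Proof.* For a generic square matrix, the cofactor of a given missing position is nonzero, so changing that entry alone makes the matrix singular. The shadow is thus dense, and the first two statements are equivalent.

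If $\Omega$ is triangular, prescribe ones on the diagonal and zeros in all other observed positions. Every completion has determinant one, so $\Omega$ is not vacuous.

Conversely, suppose that every completion of some square partial matrix is nonsingular. We show by induction on its order that its pattern is triangular, order zero being trivial. Let $\Lambda$ be the space of row vectors that annihilate all fully observed columns. If some $\lambda\in\Lambda$ had no zero entry, we could complete every other column so that $\lambda$ annihilates it too. Hence $\Lambda$ is covered by the coordinate hyperplanes, and so it lies in one of them, say $\{\lambda_i=0\}$.

The $i$th unit vector is then a linear combination of the fully observed columns. Replace a column $j$ that occurs in this combination by the unit vector. This changes neither the pattern nor the rank of any completion. After deleting row $i$ and column $j$, all completions are still nonsingular, so the smaller pattern is triangular. Placing row $i$ and the fully observed column $j$ last completes the induction.

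For the final statement, we use the theorem of Fertin, Rusu and Vialette [7]: it is NP-complete to decide whether a square $0/1$ matrix $A$ can be made lower triangular by independent row and column permutations. Given $A\ne0$, append a zero row and a zero column, and let $\Omega$ be the set of zero positions of the enlarged matrix. This pattern is connected.

The pattern $\Omega$ is triangular exactly when the enlarged matrix can be made strictly lower triangular. In such a form the first row and the last column are zero, and we may take them to be the appended ones. Hence $\Omega$ is triangular if, and only if, $A$ can be made lower triangular. $\square$

## Conclusion

A rank constraint changes the closedness of coordinate shadows sharply. Without it, every graph with no loops has a closed shadow. With it, a connected informative graph with no loops has a closed shadow only when it is complete bipartite. For rectangular matrices, therefore, no choice of observed entries can both determine a missing entry and guarantee that a best low-rank fit always exists.

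For complex rectangular matrices, the only other connected patterns with closed shadows are the vacuous ones. We have not settled the corresponding statement over the reals, and we leave it as a problem:

> Is there a connected graph without loops, other than a complete bipartite graph, whose real shadow $\Sigma_r(G)$ is closed but is not the whole space?

Such a graph would have to be uninformative, and each of its vertices would lie on a cycle of length three or four.
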